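# A speed limit for Lévy Langevin Monte Carlo in dimension one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lévy Langevin Monte Carlo samples from a target $\boldsymbol\pi$ by running $dX_t=\phi(X_t)\,dt+dL_t$, with a drift that may be very large and irregular. We show that in dimension one the noise limits the speed of this method. Assume that the equation is well-posed, that $X$ is stationary with law $\boldsymbol\pi$, and that $\phi$ is $\boldsymbol\pi$-integrable on bounded sets. If the Lévy process $L$ is integrable, then $-\int_0^t\phi(X_s)\,ds$ is smaller than $L_t$ in convex order. Hence $\|X_t-X_0\|_p\le 2\|L_t-\mathbb EL_t\|_p$ for $p\ge1$, and an example with two-sided jumps shows that the factor $2$ is optimal. If $\boldsymbol\pi$ and $L_1$ have finite variance, then a run of length $T$ estimates the mean of $\boldsymbol\pi$ with effective sample size at most $1+T\operatorname{Var}(L_1)/\operatorname{Var}(\boldsymbol\pi)$. This is optimal already for Poisson noise on the half-line. Both bounds follow from a concordance inequality which needs no moments.

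## 1 Introduction

Langevin Monte Carlo samples from a smooth density by simulating a reversible diffusion. Following Eliazar and Klafter [8] and Şimşekli [16], Oechsler [14] replaced the Brownian motion by a Lévy process $(L_t)_{t\ge0}$. His *Lévy Langevin Monte Carlo* (LLMC) simulates the stochastic differential equation (SDE)

$$dX_t=\phi(X_t)\,dt+dL_t.\tag{1.1}$$

For a target $\boldsymbol\pi(dx)=\pi(x)\,dx$ on $(0,\infty)$ and compound Poisson noise with jump measure $\mu$ on $(0,\infty)$, the drift is

$$\phi=-\frac{\overline\mu*\pi}{\pi},\qquad \overline\mu(x)=\mathbb 1_{\{x>0\}}\,\mu((x,\infty)).\tag{1.2}$$

Convergence to $\boldsymbol\pi$ is proved in [14] for a class of targets with exponential tails, without a rate. Behme and Lütke Schwienhorst [2] obtain exponential convergence for heavy-tailed targets and suitable jumps. Stable noise is treated in [10].

One might hope for a large gain in speed. With compound Poisson noise, LLMC is non-reversible and piecewise deterministic, and non-reversible samplers can cross their target ballistically [7]. Moreover, the drift (1.2) is huge wherever $\pi$ has a deep valley. This leads to the following question.

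*Given the noise $L$, how fast can a solution of (1.1) explore its invariant distribution, if the target and the drift are chosen as favourably as possible?*

We prove that for integrable noise, under the two mild assumptions of Section 3, the accumulated drift of a stationary solution is less variable than the noise. As a consequence, a drift can at best double the displacement in $L^p$. In particular, noise of finite variance never produces ballistic motion in stationarity. We also obtain an optimal bound on the effective sample size when the variances are finite, and a lower bound on the total variation distance for every noise and every starting point.

The closest earlier result concerns Brownian noise. There $X$ is reversible, and the decomposition of Lyons and Zheng [11] gives

$$-\int_0^t\phi(X_s)\,ds=\tfrac12(L_t+\widehat L_t),\qquad X_t-X_0=\tfrac12(L_t-\widehat L_t),\tag{1.3}$$

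where $\widehat L$ is the Brownian motion driving the reversed process. This yields the convex order, and the displacement bound with factor $1$. Related bounds are known for non-reversible chains with a cycle structure [12]. For compound Poisson noise, however, time reversal changes the sign of the drift, and (1.3) fails.

For processes with jumps, Brešar and Mijatović [4] and Brešar, Mijatović and Sandrić [5] derive lower bounds on convergence rates from Lyapunov functions. Their bounds concern large times and use the behaviour of the coefficients at infinity. Ours hold at every time and contain no constant that depends on $\phi$.

Section 2 fixes the notation. Section 3 contains the results and two examples which show their optimality. The two comparison theorems are proved in Section 4, and Section 5 discusses their limits.

In place of reversibility we use that solutions of (1.1) preserve order. Our other tools are the classical rearrangement principle for pairs with given marginals (see [17]) and an exchange of time steps in the manner of Lindeberg.

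## 2 Preliminaries

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and $\|\nu\|_{\mathrm{TV}}=\sup_B|\nu(B)|$. The words *increasing* and *decreasing* are meant in the weak sense.

**Lévy processes.** Let $L$ be a real Lévy process with Gaussian parameter $\sigma^2$ and jump measure $\Pi$. For $r>0$ put

$$\kappa(r)=\frac{\sigma^2}{r^2}+\int\Big(1\wedge\frac{z^2}{r^2}\Big)\Pi(dz),\qquad Q_t(r)=\sup_{c\in\mathbb R}\mathbb P(c\le L_t\le c+r).$$

Then $\kappa(r)\to0$ as $r\to\infty$. After removing the jumps of modulus larger than $r$, the process is the sum of a linear function $\gamma_rt$ and a square-integrable martingale. The inequalities of Kolmogorov and Minkowski therefore give

$$\mathbb P\Big(\sup_{s\le t}|L_s-\gamma_rs|>\frac r2\Big)\le4t\kappa(r),\tag{2.1}$$

$$\big\|1\wedge(|L_t|/r)\big\|_2\le\sqrt{t\kappa(r)}+t|\gamma_r|/r.\tag{2.2}$$

In particular, $1-Q_t(r)\le4t\kappa(r)$.

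**Stochastic orders.** For integrable $U,V$ we write $U\le_{\mathrm{cx}}V$ if $\mathbb Ef(U)\le\mathbb Ef(V)$ for all convex $f$. Equivalently, $\mathbb E(U-c)^+\le\mathbb E(V-c)^+$ and $\mathbb E(c-U)^+\le\mathbb E(c-V)^+$ for all $c$, see [15, Sec. 3.A]. For square-integrable $U,V$, Hoeffding's identity reads

$$\operatorname{Cov}(U,V)=\iint\big(\mathbb P(U>a,V>b)-\mathbb P(U>a)\mathbb P(V>b)\big)\,da\,db.\tag{2.3}$$

A function $\Psi:\mathbb R^{n+1}\to\mathbb R$ is *submodular* if $\Psi(y\vee y')+\Psi(y\wedge y')\le\Psi(y)+\Psi(y')$. For smooth $\Psi$ this means that $\partial_i\Psi$ decreases in $y_j$ for $j\neq i$. We call $\Psi$ *shift-invariant* if adding the same constant to all coordinates does not change its value. Functions with both properties appear in the work of Hajek [9] and Murota [13], under the names multimodular (as functions of the increments) and L-convex.

## 3 The speed limit

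Let $\mathcal E\subseteq\mathbb R$ be an interval and let $\phi:\mathcal E\to\mathbb R$ be Borel measurable. We make the following standing assumptions.

**(a1)** For every $x\in\mathcal E$, the SDE (1.1) has a pathwise unique, non-explosive strong solution $X^x$ in $\mathcal E$. It is jointly measurable in $x$ and the noise, and has the flow property $X^x_t=X_t^{s,X^x_s}$ a.s. for $s\le t$. Here $X^{s,y}$ is the solution started in $y$ at time $s$.

**(a2)** $\boldsymbol\pi$ is an invariant distribution, and $\int_{[-n,n]}|\phi|\,d\boldsymbol\pi<\infty$ for all $n$.

**Remark 3.1.** Both assumptions hold in the settings of [14, Thm. 3.4(iii)] and [2, Thm. 2.2]. There the SDE is solved between jumps by separation of variables, invariance is the content of those theorems, and $|\phi|\pi=\overline\mu*\pi$ is bounded. In addition $\int|\phi|\,d\boldsymbol\pi=\mathbb EL_1$, which is finite in [14]. The assumptions also hold for any noise and any locally Lipschitz drift on $\mathbb R$ for which solutions do not explode and $\boldsymbol\pi$ is invariant.

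From now on $X$ denotes the stationary solution, so $X_0\sim\boldsymbol\pi$ is independent of $L$. We set

$$W_t=X_0+L_t,\qquad R_t=-\int_0^t\phi(X_s)\,ds=W_t-X_t.$$

Thus $W$ is the motion without drift. In the language of storage processes [6], $L$ is the cumulative input and $R$ the cumulative output.

### 3.1 Comparison with the noise

The pairs $(W_t,X_s)$ and $(W_t,X_0)$ have the same marginals. The first pair is always the more concordant one.

**Theorem 3.2.** *Assume (a1) and (a2). For all $0\le s\le t$ and $a,b\in\mathbb R$,*

$$\mathbb P(W_t>a,\ X_s>b)\ \ge\ \mathbb P(W_t>a,\ X_0>b).\tag{3.1}$$

Since the marginals agree, (3.1) is equivalent to each of the inequalities

$$\begin{aligned}\mathbb P(W_t>a,X_s\le b)&\le\mathbb P(W_t>a,X_0\le b),\\ \mathbb P(W_t\le a,X_s>b)&\le\mathbb P(W_t\le a,X_0>b).\end{aligned}\tag{3.2}$$

**Theorem 3.3.** *Assume (a1), (a2) and $\mathbb E|L_1|<\infty$.*

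*(i) $R_t\le_{\mathrm{cx}}L_t$ for all $t\ge0$.*

*(ii) Suppose in addition that $\phi\in L^1(\boldsymbol\pi)$. Then for all $0=t_0<\dots<t_n$ and every Lipschitz, submodular and shift-invariant $\Psi$,*

$$\mathbb E\Psi(R_{t_0},\dots,R_{t_n})\le\mathbb E\Psi(L_{t_0},\dots,L_{t_n}).$$

The drift need not be monotone or continuous. We postpone both proofs to Section 4 and first draw the consequences.

### 3.2 Displacement

**Corollary 3.4.** *Assume (a1), (a2) and $\mathbb E|L_1|<\infty$, and put $M_t=L_t-\mathbb EL_t$. For every convex $f$,*

$$\mathbb Ef(X_t-X_0)\le\tfrac12\mathbb Ef(2M_t)+\tfrac12\mathbb Ef(-2M_t).$$

*In particular, for $1\le p<\infty$,*

$$\|X_t-X_0\|_p\le2\|M_t\|_p.\tag{3.3}$$

*If moreover $\phi\in L^1(\boldsymbol\pi)$, then*

$$\Big\|\sup_{s\le t}(X_s-X_0)\Big\|_p\le\Big\|\sup_{s\le t}M_s\Big\|_p+\Big\|\sup_{s\le t}(-M_s)\Big\|_p.$$

*Proof.* Write $\widetilde R_t=R_t-\mathbb EL_t$. Then $X_t-X_0$ is the average of $2M_t$ and $-2\widetilde R_t$. The first claim follows from convexity and Theorem 3.3(i).

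For the last claim let $c\ge0$. The function

$$\Psi(y)=\max\Big\{y_0,\ \max_i\,(y_i-\mathbb EL_{t_i}-c)\Big\}-y_0$$

is Lipschitz and shift-invariant. It is submodular, because a maximum of increasing functions of single coordinates is submodular. Applying Theorem 3.3(ii) on finer and finer grids gives

$$\mathbb E\Big(\sup_{s\le t}\widetilde R_s-c\Big)^+\le\mathbb E\Big(\sup_{s\le t}M_s-c\Big)^+.$$

The map $y\mapsto-y$ preserves submodularity, so the same holds for $-\widetilde R$ and $-M$. On $[0,\infty)$, the function $x^p$ is a mixture of the functions $(x-c)^+$. Hence $\|\sup(-\widetilde R_s)\|_p\le\|\sup(-M_s)\|_p$, and Minkowski's inequality finishes the proof. ∎

### 3.3 Effective sample size and mixing

Let $w$ be a probability measure on $[0,T]$. It describes how a run of length $T$ is averaged, and covers both time averages and samples at deterministic times. If $0<\operatorname{Var}(\boldsymbol\pi)<\infty$, the *effective sample size* for the mean is

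$$\mathrm{ESS}(w)=\operatorname{Var}(\boldsymbol\pi)\Big/\operatorname{Var}\Big(\int X_s\,w(ds)\Big).$$

**Corollary 3.5.** *Assume (a1), (a2), $\operatorname{Var}(L_1)<\infty$ and $0<\operatorname{Var}(\boldsymbol\pi)<\infty$. For every increasing $g\in L^2(\boldsymbol\pi)$ and every probability measure $w$ on $[0,T]$,*

$$\operatorname{Var}\Big(\int g(X_s)\,w(ds)\Big)\ge\frac{\operatorname{Cov}(X_0,g(X_0))^2}{\operatorname{Var}(\boldsymbol\pi)+T\operatorname{Var}(L_1)}.$$

*In particular,*

$$\mathrm{ESS}(w)\le1+T\,\frac{\operatorname{Var}(L_1)}{\operatorname{Var}(\boldsymbol\pi)}.\tag{3.4}$$

*Proof.* The sets $\{g>y\}$ are half-lines in $\mathcal E$, and (3.1) extends to closed half-lines by taking limits. So (2.3) gives, for all $s\le T$,

$$\operatorname{Cov}(W_T,g(X_s))\ge\operatorname{Cov}(W_T,g(X_0))=\operatorname{Cov}(X_0,g(X_0))\ge0.$$

Integrate against $w$ and apply the Cauchy–Schwarz inequality, using $\operatorname{Var}(W_T)=\operatorname{Var}(\boldsymbol\pi)+T\operatorname{Var}(L_1)$. ∎

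For compound Poisson noise with jumps distributed as $\xi$, this says that every effective sample after the first costs on average at least $\operatorname{Var}(\boldsymbol\pi)/\mathbb E\xi^2$ jumps.

The next bound needs no moments and applies to a fixed starting point.

**Corollary 3.6.** *Assume (a1) and (a2). For all $a<b$ and $t\ge0$,*

$$\mathbb P(X_0\le a,\ X_t>b)\le1-Q_t(b-a).$$

*Consequently, for every $x\in\mathcal E$ with $\boldsymbol\pi([x,a])>0$,*

$$\|\mathbb P(X^x_t\in\cdot)-\boldsymbol\pi\|_{\mathrm{TV}}\ge\boldsymbol\pi((b,\infty))-\frac{1-Q_t(b-a)}{\boldsymbol\pi([x,a])}.$$

*Proof.* By (3.2), for every $c\in\mathbb R$,

$$\begin{aligned}\mathbb P(X_0\le a,X_t>b)&\le\mathbb P(X_0\le a,W_t>c)+\mathbb P(W_t\le c,X_0>b)\\&\le\mathbb P(L_t>c-a)+\mathbb P(L_t<c-b).\end{aligned}$$

Optimising over $c$ gives the first claim. By Lemma 4.1 below, $\mathbb P(X^y_t>b)$ increases in $y$. Hence $\boldsymbol\pi([x,a])\,\mathbb P(X_t^x>b)\le\mathbb P(X_0\le a,X_t>b)$, which gives the second. ∎

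**Remark 3.7.** Suppose that $\boldsymbol\pi((r,\infty))\ge cr^{-\beta}$ and $\Pi(\{|z|>r\})\le Cr^{-\alpha}$ for large $r$, where $c>0$ and $0<\beta<\alpha<2$. Then $\kappa(r)=O(r^{-\alpha})$. Take $b=Kt^{1/(\alpha-\beta)}$ with $K$ large. For every $x\in\mathcal E$ we obtain a constant $c_x>0$ such that

$$\|\mathbb P(X^x_t\in\cdot)-\boldsymbol\pi\|_{\mathrm{TV}}\ge c_x\,t^{-\beta/(\alpha-\beta)}\quad\text{for large }t.$$

This is the exponent found in [5, Table 2] for storage processes with a sublinear power release rate. Here the jumps may have both signs, and nothing is assumed about the asymptotics of the drift.

### 3.4 Examples

**Example 3.8 (the bound (3.4) is optimal in the setting of [14]).** Let $L$ be a Poisson process of rate $\lambda\in(0,1)$, and let $K\ge2$. On $\mathcal E=(0,\infty)$ put

$$\phi(x)=\begin{cases}-1/K,&1-1/K<x\le1,\\-K\min(x,1),&\text{otherwise.}\end{cases}$$

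After a jump the process falls quickly to $1$, stays near $1$ for one unit of time, and then falls quickly towards $0$.

The times at which it descends to $1$ are regeneration times. A cycle lasts at most an exponential time plus a busy period of a queue with input $L$ and service speed $K>\lambda$. Its mean length is therefore finite, and an invariant distribution $\boldsymbol\pi$ exists [1].

We first check that this is an instance of [14, Thm. 3.4]. Testing stationarity with functions whose derivative is continuous and compactly supported gives

$$-\phi(x)\,\boldsymbol\pi(dx)=\lambda\,\boldsymbol\pi((x-1,x])\,dx.$$

So $\boldsymbol\pi$ has a piecewise absolutely continuous density $\pi$, and $\phi$ is the drift (1.2) for $\mu=\lambda\delta_1$. The density is positive, since a cycle visits any given interval with positive probability. Near zero we have $\boldsymbol\pi((0,x])=Kx\pi(x)/\lambda$. For $x>1$ we have $\pi(x)=\frac\lambda K\int_0^1\pi(x-z)\,dz$. By the key renewal theorem, $e^{\alpha x}\pi(x)$ tends to a positive finite limit, where $\alpha>0$ solves $\lambda(e^\alpha-1)=K\alpha$. Thus conditions (b1), (b2) and (c1) of [14] hold.

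Now extend the stationary process to negative times, and put

$$Z_t=\sup_{s\le t}\big(L_t-L_s-K(t-s)\big),\qquad I_t=\mathbb 1\{L\text{ jumps in }(t-1,t]\}.$$

Looking back to the last visit of $X$ to $(0,1]$ shows that $X_t\le1+Z_t$. The workload $Z_t$ decreases in $K$ and is square-integrable.

Let $\tau$ be the last jump time before a fixed time $t$. After $\tau$, the path reaches $1$ within time $Z_\tau/K$, spends one unit of time in $(1-1/K,1]$, and then decays at exponential rate $K$. By dominated convergence, $\|X_t-I_t\|_2\to0$ as $K\to\infty$.

The variables $I_0,\dots,I_n$ are independent and identically distributed, with variance $e^{-\lambda}(1-e^{-\lambda})$. Let $T=n$, and let $w$ be uniform on $\{0,\dots,n\}$. As $K\to\infty$, the two sides of (3.4) tend to

$$n+1\qquad\text{and}\qquad1+\frac{n\lambda}{e^{-\lambda}(1-e^{-\lambda})}.$$

The second quantity also tends to $n+1$ as $\lambda\to0$. So (3.4) is attained in the limit, for every $n$.

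**Example 3.9 (a drift can double the noise).** Fix $t>0$ and $\theta\in(\frac12,1)$. Let $S$ be a simple symmetric random walk with jump rate $1$, and let $L=\theta S$. On $\mathcal E=\mathbb R$ put

$$\phi(x)=-K\prod_{j=0}^{2N}\Big(x-\frac j2\Big),\qquad K>0,\ N\in\mathbb N.$$

The integers $0,\dots,N$ attract the flow of $\phi$, and the half-integers between them repel it. A jump that just clears a barrier is thus completed to a full step. This mechanism is known from the physics of shot noise in periodic potentials [3].

The flow maps $\mathbb R$ into a bounded set in any positive time, and solutions depend continuously on the starting point. By the Krylov–Bogoliubov theorem there is an invariant distribution, and (a1) and (a2) hold.

Let $0<2\varepsilon<\min(\theta-\frac12,1-\theta)$, and let $U$ be the $\varepsilon$-neighbourhood of the zeros of $\phi$. Every orbit of the flow spends time at most $\tau_K=\int_{U^c}|\phi|^{-1}dx$ outside $U$, and $\tau_K\to0$ as $K\to\infty$. Fix $s>0$. With probability tending to one as $K\to\infty$:

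- the first jump starts in $U$;
- the jump times in $[0,s+t]$ are more than $\tau_K$ apart from each other, from $s$ and from $s+t$.

On this event the first jump lands outside $U$, and the flow then brings the path $\varepsilon$-close to one of the integers $0,\dots,N$. A later jump from the $\varepsilon$-neighbourhood of $k$ passes $k\pm\frac12$ by more than $\varepsilon$. The flow carries it on to the $\varepsilon$-neighbourhood of $k\pm1$, or back to that of $k$ if $k\pm1\notin\{0,\dots,N\}$.

Consider the walk on $\{0,\dots,N\}$ which, after the first jump, follows $S$ but suppresses steps that would leave this set. If the first jump occurs before $s$, then $X_s$ and $X_{s+t}$ are within $\varepsilon$ of the positions of this walk. From every starting point the walk converges to the uniform distribution, under which steps are suppressed at rate $1/(N+1)$. Letting $K\to\infty$ and then $s\to\infty$, and using stationarity, we find

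$$\limsup_{K\to\infty}\mathbb P\big(|X_t-X_0-S_t|>2\varepsilon\big)\le\frac t{N+1}.$$

Along a suitable sequence of pairs $(N,K)$, the displacement $X_t-X_0$ therefore converges in law to $S_t=L_t/\theta$. Fatou's lemma gives

$$\liminf\|X_t-X_0\|_p\ge\theta^{-1}\|L_t\|_p.$$

Since $\theta$ may be arbitrarily close to $\frac12$, the factor $2$ in (3.3) cannot be lowered for any $p$ or any $t>0$.

## 4 Proofs of Theorems 3.2 and 3.3

Over a short time $\delta$, the variable $W_\delta$ is almost an increasing function of $X_\delta$. The pair $(W_\delta,X_\delta)$ is therefore almost the most concordant pair with its marginals. We show that the error is $o(\delta)$, uniformly over increasing test functions with values in $[0,1]$. The flow preserves this class of functions, so the errors add up without being amplified.

### Two lemmas

**Lemma 4.1.** *If $x\le y$, then almost surely $X^x_t\le X^y_t$ for all $t$.*

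*Proof.* The paths $X^x-L$ and $X^y-L$ are absolutely continuous. So is their minimum, and its derivative is $\phi(X^x\wedge X^y)$ almost everywhere. Hence $X^x\wedge X^y$ solves (1.1) with initial value $x$, and it equals $X^x$ by (a1). ∎

Let $\mathcal M$ be the set of increasing functions $v:\mathcal E\to[0,1]$. By Lemma 4.1, the semigroup $P_tv(x)=\mathbb Ev(X^x_t)$ maps $\mathcal M$ into itself. Define

$$D_\delta(a)=\sup_{v\in\mathcal M}\mathbb E\big[\mathbb 1_{\{W_\delta>a\}}\big(v(X_0)-v(X_\delta)\big)\big]\ge0.$$

By the layer-cake formula, it suffices to take $v=\mathbb 1_{(b,\infty)}$ with rational $b$. In particular $D_\delta$ is measurable.

**Lemma 4.2.** *For every $m\in(0,\infty)$ we have $\int_{-m}^mD_\delta(a)\,da=o(\delta)$ as $\delta\to0$. If $\phi\in L^1(\boldsymbol\pi)$, this also holds for $m=\infty$.*

*Proof.* Let $\psi:\mathbb R\to\mathbb R$ be bounded and Lipschitz. Take $\delta$ so small that $\delta\|\psi\|_\infty\le1$ and $x\mapsto x-\delta\psi(x)$ is increasing. Put $Y=X_\delta-\delta\psi(X_\delta)$.

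*Rearrangement.* We have $\{Y>a\}=\{X_\delta\in H\}$ for an upper half-line $H$. Given $v\in\mathcal M$, choose $c$ with $v\ge c$ on $H\cap\mathcal E$ and $v\le c$ on $\mathcal E\setminus H$. By stationarity,

$$\mathbb E\big[\mathbb 1_{\{Y>a\}}(v(X_0)-c)\big]\le\mathbb E(v(X_0)-c)^+=\mathbb E(v(X_\delta)-c)^+=\mathbb E\big[\mathbb 1_{\{Y>a\}}(v(X_\delta)-c)\big].$$

It follows that $D_\delta(a)\le\mathbb E|\mathbb 1_{\{W_\delta>a\}}-\mathbb 1_{\{Y>a\}}|$. Writing $c_m(x)=(-m)\vee(x\wedge m)$, we obtain

$$\int_{-m}^mD_\delta(a)\,da\le\mathbb E|c_m(W_\delta)-c_m(Y)|.\tag{4.1}$$

By (1.1),

$$|Y-W_\delta|\le\int_0^\delta|\phi-\psi|(X_s)\,ds+B_\delta,\qquad B_\delta:=\int_0^\delta|\psi(X_s)-\psi(X_\delta)|\,ds.\tag{4.2}$$

Stationarity and right-continuity of the paths give $\mathbb EB_\delta=o(\delta)$.

*Integrable drift.* If $\phi\in L^1(\boldsymbol\pi)$, then (4.1) is at most $\delta\|\phi-\psi\|_{L^1(\boldsymbol\pi)}+o(\delta)$, also for $m=\infty$. Bounded Lipschitz functions are dense in $L^1(\boldsymbol\pi)$, so the second claim follows.

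*Localisation.* Let $m<\infty$, $r\ge1$ and $n=m+3r+3$. Put

$$A_\delta=\int_0^\delta|\phi-\psi|(X_s)\mathbb 1_{\{|X_s|\le n\}}\,ds,\qquad\Omega_\delta=\Big\{A_\delta\le1,\ \sup_{s\le\delta}|L_s|\le r\Big\}.$$

We claim that $|c_m(W_\delta)-c_m(Y)|\le A_\delta+B_\delta$ on $\Omega_\delta$.

Suppose first that $X$ avoids $[-m-r,m+r]$ during $[0,\delta]$. Its jumps have modulus at most $2r$, so it stays on one side of this interval. Since $|W_\delta-X_0|\le r$ and $|Y-X_\delta|\le1$, we get $c_m(W_\delta)=c_m(Y)$.

Otherwise $|X_{s_0}|\le m+r$ for some $s_0\le\delta$. Consider the continuous function $J(s)=\int_{s_0}^s\phi(X_u)\,du$ on $[0,\delta]$, and move away from $s_0$ in either direction. As long as $|J|\le3$ we have $|X|\le n$, and hence $|J|\le A_\delta+\delta\|\psi\|_\infty\le2$. So $|J|$ never reaches $3$, and $X$ stays in $[-n,n]$. The claim now follows from (4.2).

For small $\delta$, Markov's inequality and (2.1) give $\mathbb P(\Omega_\delta^c)\le\mathbb EA_\delta+4\delta\kappa(r)$. Inserting this into (4.1) yields

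$$\limsup_{\delta\to0}\frac1\delta\int_{-m}^mD_\delta(a)\,da\le(1+2m)\int_{[-n,n]}|\phi-\psi|\,d\boldsymbol\pi+8m\kappa(r).$$

By (a2), the right-hand side becomes arbitrarily small if we choose first $r$ and then $\psi$. ∎

### Proof of Theorem 3.2: Concordance

We may assume $s>0$. Let $u\in\mathcal C^1(\mathbb R)$ increase from $0$ to $1$, with $u'$ compactly supported. Let $v_*\in\mathcal M$ be continuous. For $\eta,r>0$ put

$$v=\frac1\eta\int_0^\eta P_\tau v_*\,d\tau\in\mathcal M,\qquad\chi(z)=1\wedge\Big(2-\frac{|z|}r\Big)^+,$$

and define

$$G(\tau)=\mathbb E\big[\chi(L_t)\,u(W_t)\,v(X_\tau)\big],\qquad0\le\tau\le t.$$

Let $\delta=s/N$ and $0\le\tau\le s-\delta$. Write $S=L_t-L_\delta$ and $\xi(x)=X^{\delta,x}_{\delta+\tau}$. The pair $(S,\xi)$ is independent of $(X_0,L_\delta,X_\delta)$, and $X_{\tau+\delta}=\xi(X_\delta)$.

The key observation is that $(X_0,L_t,\xi(X_0))$ has the same law as $(X_0,L_t,X_\tau)$. In both triples, the solution starts in $X_0$ and is driven by a piece of $L$ of length $\tau$. In both, $L_t$ is the increment of that piece plus an independent copy of $L_{t-\tau}$. Therefore

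$$G(\tau+\delta)-G(\tau)=\mathbb E\Big[\chi(L_\delta+S)\,u(W_\delta+S)\,\big(v(\xi(X_\delta))-v(\xi(X_0))\big)\Big].\tag{4.3}$$

We first replace $\chi(L_\delta+S)$ by $\chi(S)$. Put $f=P_\tau v$. By Lemma 4.1, $\mathbb E|v(\xi(x))-v(\xi(y))|=|f(x)-f(y)|$ for all $x,y\in\mathcal E$. So the replacement changes (4.3) by at most

$$\mathbb E\Big[\big(1\wedge(|L_\delta|/r)\big)\,|f(X_\delta)-f(X_0)|\Big].\tag{4.4}$$

The definition of $v$ gives $\|P_\delta f-f\|_\infty\le\delta/\eta$. By stationarity,

$$\mathbb E\big(f(X_\delta)-f(X_0)\big)^2=2\int f\,(f-P_\delta f)\,d\boldsymbol\pi\le\frac{2\delta}\eta.$$

By the Cauchy–Schwarz inequality and (2.2), the quantity (4.4) is at most $\delta\sqrt{2\kappa(r)/\eta}+o(\delta)$, uniformly in $\tau$.

Next we insert $u(W_\delta+S)=\int\mathbb 1_{\{W_\delta>y\}}u'(y+S)\,dy$. After the replacement, (4.3) becomes

$$\int\mathbb E\big[\mathbb 1_{\{W_\delta>y\}}\big(v_y(X_\delta)-v_y(X_0)\big)\big]\,dy,\qquad v_y(x):=\mathbb E\big[\chi(S)u'(y+S)v(\xi(x))\big].$$

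Each $v_y$ is increasing by Lemma 4.1 and takes values in $[0,\|u'\|_\infty]$. It vanishes for $|y|>m$, where $m$ depends only on $r$ and $u$. The integral is thus at least $-\|u'\|_\infty\int_{-m}^mD_\delta(y)\,dy$, which is $o(\delta)$ by Lemma 4.2.

Summing over $\tau=0,\delta,\dots,s-\delta$ and letting $N\to\infty$, we obtain

$$G(s)-G(0)\ge-s\sqrt{2\kappa(r)/\eta}.$$

Let $r\to\infty$, so that $\chi\to1$. Then let $\eta\to0$, so that $v\to v_*$ pointwise. This gives

$$\mathbb E[u(W_t)v_*(X_s)]\ge\mathbb E[u(W_t)v_*(X_0)].$$

Finally let $u\uparrow\mathbb 1_{(a,\infty)}$ and $v_*\uparrow\mathbb 1_{(b,\infty)}$. ∎

### Proof of Theorem 3.3(i): Convex order

Recall that $R_t=W_t-X_t$ and $L_t=W_t-X_0$. Tonelli's theorem and (3.2) give, for every $c\in\mathbb R$,

$$\begin{aligned}\mathbb E(R_t-c)^+&=\int\mathbb P(W_t>b+c,\ X_t\le b)\,db\\&\le\int\mathbb P(W_t>b+c,\ X_0\le b)\,db=\mathbb E(L_t-c)^+.\end{aligned}$$

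In the same way,

$$\mathbb E(c-R_t)^+=\int\mathbb P(W_t\le b+c,\ X_t>b)\,db\le\mathbb E(c-L_t)^+.$$

Hence $R_t$ is integrable and $R_t\le_{\mathrm{cx}}L_t$. ∎

### Proof of Theorem 3.3(ii): Comparison of paths

Mollification preserves the three properties of $\Psi$ and approximates it uniformly, so we may assume that $\Psi$ is smooth. Let $C>0$ bound $\sum_i|\partial_i\Psi|$.

For $0\le s\le t_n$ define a process which follows the noise until time $s$ and the output of a fresh stationary solution afterwards:

$$H^s_t=\begin{cases}L_t,&t\le s,\\L_t+X_0-X_t^{s,X_0},&t\ge s.\end{cases}$$

For $t\ge s$, the increment $H^s_t-L_s$ has the law of $R_{t-s}$, so $H^s_t$ is integrable. Put $F(s)=\mathbb E\Psi(H^s_{t_0},\dots,H^s_{t_n})$. Since $H^0=R$ and $H^{t_n}=L$ on $[0,t_n]$, we must show that $F(0)\le F(t_n)$.

Let $0\le s<s+\delta\le t_n$, and suppose that no $t_i$ lies in $(s,s+\delta)$. Define the random function $\Phi(w,x)=\Psi(y_0,\dots,y_n)$ by

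$$y_i=\begin{cases}L_{t_i},&t_i\le s,\\w+L_s+L_{t_i}-L_{s+\delta}-X^{s+\delta,x}_{t_i},&t_i\ge s+\delta.\end{cases}$$

Put $W'=X_0+L_{s+\delta}-L_s$ and $X'=X^{s,X_0}_{s+\delta}$. By the flow property,

$$F(s)=\mathbb E\Phi(W',X'),\qquad F(s+\delta)=\mathbb E\Phi(W',X_0).$$

The triple $(X_0,W',X')$ has the law of $(X_0,W_\delta,X_\delta)$. It is independent of $\Phi$, which uses only the increments of $L$ outside $(s,s+\delta]$.

Shift-invariance gives

$$\partial_w\Phi=\sum_{t_i>s}\partial_i\Psi=-\sum_{t_i\le s}\partial_i\Psi.$$

By Lemma 4.1, increasing $x$ lowers all coordinates with $t_i>s$. By submodularity, this raises $\partial_i\Psi$ for $t_i\le s$. Hence $g_a(x):=\mathbb E\,\partial_w\Phi(a,x)$ is decreasing in $x$, and $(C-g_a)/(2C)\in\mathcal M$.

We apply the identity

$$\Phi(w,x)=\Phi(x,x)+\int\big(\mathbb 1_{\{w>a\}}-\mathbb 1_{\{x>a\}}\big)\,\partial_w\Phi(a,x)\,da$$

to $(W',X')$ and to $(W',X_0)$. All terms are integrable, because $W'-X'$ and $W'-X_0$ are. Since $X'$ and $X_0$ have the same law, the terms without $W'$ cancel in expectation. We are left with

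$$F(s)-F(s+\delta)=\int\mathbb E\big[\mathbb 1_{\{W_\delta>a\}}\big(g_a(X_\delta)-g_a(X_0)\big)\big]\,da\le2C\int_{\mathbb R}D_\delta(a)\,da.$$

By Lemma 4.2 the last expression is $o(\delta)$, and it does not depend on $s$. Divide each interval $[t_i,t_{i+1}]$ into $N$ equal parts, sum, and let $N\to\infty$. This proves $F(0)\le F(t_n)$. ∎

## 5 Outlook

**One-sided jumps.** Example 3.9 uses jumps of both signs. In Example 3.8, the ratio $\mathbb E(X_1-X_0)^2/\operatorname{Var}(L_1)$ tends to $2$. For noise with only positive jumps, the best constant in (3.3) for $p=2$ therefore lies between $\sqrt2$ and $2$. We have not determined it.

**Higher dimensions.** For general drifts, no such speed limit holds in the plane. Take $L=\sqrt2B$ and $\phi(x)=-x+K(-x_2,x_1)$. The standard Gaussian law is invariant for every $K$. Half a turn takes time of order $1/K$ and displaces the stationary process by an amount of order one. Any extension must therefore restrict the rotational part of the drift.

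**Other starting points.** Theorem 3.3 and Corollary 3.4 need stationarity, because a strong drift can return from a distant point arbitrarily fast. Corollary 3.6 shows what remains for a fixed starting point: the process cannot fill the more distant parts of its target much faster than the noise spreads.
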